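\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\re}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\ }
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }
\newcommand{\pf}{\par\medskip\noindent{\bf Proof.}\ }

\begin{document}

\title{On approaching the core under supermajority rules: two issues versus three or more}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatial voting by $n$ voters with continuous, strictly convex preferences on a compact convex set of $k$-dimensional policies, where $q>n/2$ votes are needed to replace the status quo. We ask for which quotas a non-empty core can always be approached, arbitrarily closely and from every policy, by finitely many dominations. With two issues this holds exactly when $q>2n/3$ or $q=(n+1)/2$. With three or more issues and sufficiently many voters it holds exactly when $q=n$ or $q=(n+1)/2$. Even the quota $n-1$, which then guarantees a core, can confine voting for ever to a solid ring that misses the core. We also determine how far the quota must be relaxed to remove this obstruction. For $k\geq 3$, $r\geq1$ and $n/r$ sufficiently large, the core of the quota $n-r$ can always be approached by dominations with quota $n-R$ if and only if $R\geq (k-1)r$. All the counterexamples have smooth, strictly concave pay-offs.
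\end{abstract}

\vskip1em
\noindent {\em Keywords:} Spatial Voting Situations; Core; Accessibility; Supermajority; Nakamura Number.

\newpage

\section{Introduction}

The classical remedy for the instability of majority rule on a multidimensional policy space is to raise the quota. Suppose that $n$ voters have continuous convex preferences on a compact convex set of $k$-dimensional policies, and that a change of policy needs $q$ votes. Greenberg (1979) proved that the core, the set of policies that cannot be overturned, is non-empty whenever $q>kn/(k+1)$. Schofield (1984) and Strnad (1985) extended this to arbitrary families of winning coalitions, and Schofield showed that the same condition excludes local cycles.

These theorems say that there is a policy at which voting would stop. To use the core as a prediction one also needs to know that voting can get there. Under simple majority rule with an odd number of voters this is immediate, because a core point beats every other policy. With an even number of voters it need not do so (Bhattacharya and Ciardiello, 2022). For that case Bhattacharya and Ciardiello (2026) show, under some regularity assumptions, that if preferences are Euclidean then a single interior core point is reached from any policy by finitely many dominations. Their argument is built on reflections, and they leave open what happens under weaker assumptions.

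This leads to the following question. {\em For which quotas can a non-empty core be approached from every policy, whatever the strictly convex preferences of the voters may be?} By ``approached'' we mean that finite chains of dominations come arbitrarily close to the core; exact arrival can fail for the simple reason given in Section 4. One might expect Greenberg's condition to be sufficient. We obtain three answers.

First, with two issues this expectation is correct. A non-empty core can always be approached if and only if $q>2n/3$ or the rule is simple majority with $n$ odd.

Second, with three or more issues no increase in the quota short of unanimity helps. If the number of voters exceeds a bound depending only on $k$, then unanimity and odd simple majority are the only quota rules with the property. Even if every change needs the consent of all voters but one, there can be a solid ring of policies, each of them dominated, which voting can never leave. In that example the core is non-empty, and the ring survives small perturbations of the preferences.

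Third, the difference between two and three issues is one case of an exact formula. Consider the policies that are stable when $r$ dissenters can be overruled. Under Greenberg's condition they can always be approached if $(k-1)r$ dissenters can be overruled along the way. For $k\geq3$ and $n/r$ large, this number cannot be lowered even by one. For $r\geq1$ it equals $r$ precisely when $k=2$.

We also settle the case of simple majority rule with an even number $n\geq4$ of voters. The theorem of Bhattacharya and Ciardiello does not extend to smooth strictly concave pay-offs, even in the approximate sense, except for four voters and two issues, where the approximate version is true.

Paths of dominations in the spatial model have been studied mainly when the majority core is empty. McKelvey (1976, 1979) showed that they can then lead almost anywhere. Kramer (1977) showed that, with Euclidean preferences, vote-maximizing challengers move the policy towards the minmax set. We know of no earlier result that decides whether a supermajority core can be approached under general convex preferences.

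The corresponding question has been answered in some other environments. Sengupta and Sengupta (1996) and K\'oczy and Lauwers (2004) prove accessibility of the core in games with transferable utility. Demuynck et al.\ (2019) study approximate accessibility in abstract social environments. The property we examine is, in their terminology, asymptotic external stability of the core.

Section 2 sets out the model and the basic ideas. Section 3 states and proves the results. Section 4 discusses their scope.

\section{Definitions, notation and the basic ideas}

Let $Z\subset\re^k$, $k\geq2$, be a non-empty compact convex set of policies, and let $N=\{1,\dots,n\}$ be the set of voters. Each voter $i$ has a continuous, strictly quasi-concave pay-off $u_i:Z\to\re$. We call $G=\langle Z,N,(u_i)_{i\in N}\rangle$ a {\em voting situation}. It is {\em smooth} if $Z$ has an interior and each $u_i$ is infinitely differentiable with negative definite Hessian on $Z$. Voting is sincere. The Euclidean norm is written $|\cdot|$.

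\begin{Def}[Domination and the core]
Let $\W$ be a family of non-empty coalitions. We write $y\succ_\W x$ if for some $S\in\W$ we have $u_i(y)>u_i(x)$ for every $i\in S$. The core is
$K_\W=\{x\in Z:\nexists\, y\in Z \mbox{ with } y\succ_\W x\}$.
If $\W$ consists of all coalitions with at least $n-r$ members, $0\leq r<n$, we write $\succ_r$ and $K_r$.
\end{Def}

Thus the quota $q$ corresponds to $r=n-q$. A voter who does not strictly prefer the new policy is a {\em dissenter}. Domination is an open relation on $Z\times Z$, so the core is compact.

\begin{Def}[Approachability]
A set $K\subseteq Z$ is approachable by $\succ_\W$ if for every $x\in Z$ and $\varepsilon>0$ there are policies $x=x_0,x_1,\dots,x_l$, $l\geq0$, such that $x_j\succ_\W x_{j-1}$ for $1\leq j\leq l$ and $x_l$ is within distance $\varepsilon$ of a point of $K$. A quota $q$ is reliable for $n$ voters and $k$ issues if $K_{n-q}$ is approachable by $\succ_{n-q}$ in every such voting situation in which it is non-empty.
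\end{Def}

\begin{Def}[Trap]
A non-empty compact set $A\subseteq Z$ is a trap for $\succ_\W$ if $x\in A$ and $y\succ_\W x$ imply $y\in A$.
\end{Def}

By Lemma 1 below, the question is whether there is a trap that misses the core. Convexity restricts the shape of traps. If a coalition wants to move on from $x$ in some direction, then it also wants to move to $x$ from every point behind $x$ on that line. In the plane this prevents voting from circling for ever on a ring around the core, since lines drawn backwards from just inside the hole meet the ring again. With a third issue the ring can be a thin flat washer, in which the policy advances by zigzagging between the upper and lower faces. A line along which a winning coalition moves then crosses the washer and does not return to it. The main task is to produce such a motion with concave pay-offs and with very few dissenters.

\section{The results and their proofs}

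We recall three known results. The first is due to Greenberg (1979) for quota rules, and to Schofield (1984) and Strnad (1985) in general. Its hypothesis says that the Nakamura (1979) number of $\W$ is at least $k+2$.

\head{Proposition 0} {\em If any $k+1$ or fewer coalitions in $\W$ have a common member, then $K_\W\neq\emptyset$. In particular, $K_r\neq\emptyset$ if $n>(k+1)r$.}

\head{Proposition $\mathbf{0'}$} {\em If $n$ is odd and $q=(n+1)/2$, then a core point dominates every other policy.}

\medskip
See Cox (1987). Indeed, if a core point $x$ does not dominate $y\neq x$, then a majority weakly prefers $y$ to $x$, and so strictly prefers their midpoint to $x$. The third result is that of Bhattacharya and Ciardiello (2026); we quote it for comparison only.

\head{Proposition $\mathbf{0''}$} {\em Let $n\geq4$ be even and $q=n/2+1$. Let preferences be Euclidean, with distinct ideal points in $Z$, no three of them collinear. If the core is a single interior point which is nobody's ideal point, then it is reached from every other policy by finitely many dominations.}

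\medskip
Our main result is the following.

\head{Theorem} {\em For each $k\geq3$ there is a constant $C_k>k+1$ such that the following statements hold, where $n/2<q\leq n$.
\begin{itemize}
\item[(a)] For $k=2$, the quota $q$ is reliable if and only if $q>2n/3$ or $q=(n+1)/2$.
\item[(b)] For $k\geq3$ and $n\geq9C_k$, the quota $q$ is reliable if and only if $q=n$ or $q=(n+1)/2$.
\item[(c)] For $k\geq3$, $r\geq1$ and $n\geq C_kr$, the core $K_r$ is approachable by $\succ_R$ in every voting situation if and only if $R\geq(k-1)r$.
\item[(d)] For $k\geq2$ and even $n\geq4$, the quota $n/2+1$ is reliable if and only if $n=4$ and $k=2$.
\end{itemize}
In each part, every failure occurs in a smooth voting situation.}

\medskip
We deduce the Theorem from one positive result and two constructions.

\head{Proposition 1} {\em Suppose that any $k+1$ or fewer coalitions in $\W$ have a common member. Let $\W'$ consist of all intersections $S_1\cap\dots\cap S_l$ with $S_1,\dots,S_l\in\W$ and $1\leq l\leq k-1$. Then $K_\W$ is approachable by $\succ_{\W'}$. In particular, if $n>(k+1)r$, then $K_r$ is approachable by $\succ_R$ for every $R\geq(k-1)r$.}

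\medskip
For $k=2$ we have $\W'=\W$. So with two issues the core is approachable under every rule, anonymous or not, whose Nakamura number is at least four.

\head{Proposition 2} {\em For each $k\geq3$ there is $C_k>k+1$ with the following property. If $r\geq1$ and $n\geq C_kr$, then there is a smooth voting situation with a trap $A$ for $\succ_{(k-1)r-1}$ that is disjoint from the non-empty core $K_r$. The set $A$ lies in the interior of $Z$ and is the product of a topological annulus and a $(k-2)$-dimensional ball. It remains a trap disjoint from $K_r$ for all strictly concave pay-offs sufficiently close to the given ones in the $C^1$ norm.}

\head{Proposition 3} {\em Suppose that $k\geq2$ and $(n+1)/2<q\leq2n/3$, or that $k\geq3$ and $(n,q)=(4,3)$. Then there is a smooth voting situation with polynomial pay-offs in which $K_{n-q}$ is a single interior point, is nobody's ideal point, and is not approachable by $\succ_{n-q}$.}

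\medskip
The proofs use one Fact and three Lemmata.

\head{Fact 1} {\em Suppose $u_i(y)>u_i(x)$. Then $u_i(x')>u_i(x)$ for every $x'$ in the segment $(x,y]$. If $x$ lies strictly between $w\in Z$ and $y$, then $u_i(x)>u_i(w)$.}

\pf At an interior point of a segment, $u_i$ exceeds the smaller of its values at the two ends. Both claims follow. \qed

\head{Lemma 1} {\em A compact set $K\subseteq Z$ is approachable by $\succ_\W$ if and only if it meets every trap for $\succ_\W$.}

\pf A chain that starts in a trap stays in it, and disjoint compact sets are a positive distance apart. Conversely, let $A$ be the closure of the set of end points of the chains starting at $x$. A policy that dominates a point of $A$ also dominates a nearby end point, and so is itself an end point. Thus $A$ is a trap. If it meets $K$, chains from $x$ come arbitrarily close to $K$. \qed

\head{Proof of Proposition 1}

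\medskip\noindent
The use of a partition of unity with Brouwer's theorem in Step 2 is standard (see Browder, 1968). The number $k-1$ comes from Step 3.

Write $\succ'$ for $\succ_{\W'}$, and note that $\W\subseteq\W'$. Suppose that $A$ is a trap for $\succ'$ which misses $K_\W$. By Lemma 1 it suffices to derive a contradiction.

\step{Step 1:} The set $Y=\{y\in Z:y\succ'x\mbox{ for some }x\in A\}$ is non-empty, open in $Z$, and contained in $A$. Let $\Omega$ be a connected component of $Y$. We claim that
\begin{equation}\label{closed}
x\in cl(\Omega)\mbox{ and }y\succ'x\quad\Longrightarrow\quad y\in\Omega.
\end{equation}
Indeed, $y\succ'x'$ for some $x'\in\Omega$ close to $x$. By Fact 1 the segment $[x',y]$ lies in $Y$, and hence in $\Omega$.

\step{Step 2:} The compact set $cl(\Omega)\subseteq A$ misses $K_\W$. So it is covered by finitely many relatively open sets
$$U_a=\{x\in Z:u_i(y_a)>u_i(x)\mbox{ for all }i\in S_a\},\qquad y_a\in Z,\ S_a\in\W,$$
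each of which meets $cl(\Omega)$. By (\ref{closed}), every $y_a$ is in $\Omega$. Put $I(x)=\{a:x\in U_a\}$. Then
\begin{equation}\label{hull}
x\notin conv\{y_a:a\in I(x)\}\qquad\mbox{for every }x\in Z.
\end{equation}
Otherwise, by Carath\'eodory's theorem, $x$ is a convex combination of at most $k+1$ of these points. A voter common to the corresponding coalitions strictly prefers each of them to $x$, which contradicts quasi-concavity.

Fix $p\in\Omega$. Take a continuous partition of unity $\lambda_*,(\lambda_a)$ on $Z$ subordinate to the cover by $Z\setminus cl(\Omega)$ and the sets $U_a$. By Brouwer's theorem there is $x\in Z$ with
$$x=\lambda_*(x)p+\sum_a\lambda_a(x)y_a.$$
By (\ref{hull}), $\lambda_*(x)>0$. Hence $x\notin cl(\Omega)$. In particular $x\neq p$, so $I(x)\neq\emptyset$.

\step{Step 3:} Consider the closed cone with vertex $x$,
$$\mathcal C=\Big\{x+\sum_{a\in I(x)}t_a(x-y_a):t_a\geq0\Big\}.$$
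The fixed point equation gives $p\in\mathcal C$. By (\ref{hull}), no $y_a$ with $a\in I(x)$ is in $\mathcal C$. So the connected set $\Omega$ meets both $\mathcal C$ and its complement. It therefore contains a point $w$ of the boundary of $\mathcal C$ in $\re^k$, and $w\neq x$.

By Carath\'eodory's theorem for cones, $w-x$ is a combination, with strictly positive coefficients, of linearly independent vectors $x-y_a$, $a\in I(x)$. There are at most $k-1$ of these, since with $k$ of them $w$ would be interior to $\mathcal C$. Thus $w=x+t(x-y)$, where $t>0$ and $y$ is a convex combination of at most $k-1$ of the points $y_a$, $a\in I(x)$.

The intersection of the corresponding coalitions is in $\W'$. Its members strictly prefer $y$ to $x$, and so, by Fact 1, they strictly prefer $x$ to $w$. Then (\ref{closed}) gives $x\in\Omega$, a contradiction.

For the last sentence of the Proposition, note that an intersection of $l$ coalitions, each omitting at most $r$ voters, omits at most $lr$ voters. \qed

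\bigskip
We turn to Proposition 2. Put $m=k-2\geq1$ and $T=(m+1)r$, so that $T$ dissenters block a move under $\succ_{T-1}$. Write policies as $(x,z)\in\re^2\times\re^m$ and directions as $(w,\xi)$. Let $\Delta$ be the closed unit ball of $\re^m$. The next Lemma shows that, on a thin slab, concavity places no restriction on how a voter's attitude to $z$ varies with $x$.

\head{Lemma 2} {\em Let $D\subset\re^2$ be compact and convex, and let $B\subset int(D)$ be non-empty and compact. For $i\in N$ let $\varphi_i$ be smooth with negative definite Hessian on $D$, and put $g_i=\nabla\varphi_i$. Let $H_i(x,\zeta)$ be smooth on $\re^2\times\re^m$ and concave in $\zeta$. Put
$$\ell_i(x,\zeta;w,\xi)=g_i(x)\cdot w+\nabla_\zeta H_i(x,\zeta)\cdot\xi.$$
Call a unit vector $(w,\xi)$ unblocked at $(x,\zeta)$ if $\ell_i<0$ for fewer than $T$ voters. Suppose that at every $(x,\zeta)\in B\times\Delta$
\begin{itemize}
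\item[(i)] some direction has $\ell_i>0$ for all but at most $r$ voters,
\end{itemize}
and that every unblocked $(w,\xi)$ there satisfies the following:
\begin{itemize}
\item[(ii)] $\xi\neq0$;
\item[(iii)] if $\sigma\geq0$ and $\zeta^*=\zeta+\sigma\xi$ has $|\zeta^*|=1$ and $\zeta^*\cdot\xi\geq0$, then $\int_0^1\ell_i(x,\zeta+t\sigma\xi;w,\xi)\,dt<0$ for at least $T$ voters;
\item[(iv)] there is $\varepsilon>0$ such that $x'+sw'\in B$ whenever $x'\in B$, $|x'-x|<\varepsilon$, $|w'-w|<\varepsilon$ and $0\leq s\leq\varepsilon$.
\end{itemize}
Then for all small $b>0$ there is a smooth voting situation on $Z=D\times2b\Delta$ in which $A=B\times b\Delta$ is a trap for $\succ_{T-1}$ disjoint from $K_r$. The same holds for all strictly concave pay-offs sufficiently $C^1$-close to those of this situation.}

\pf Define
$$u_i(x,z)=\varphi_i(x)+bH_i(x,z/b)-\Gamma|z|^2.$$
Since $H_i$ is concave in $\zeta$, the second derivative of $u_i$ on $Z$ in the direction $(w,\xi)$ is at most
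$$-(c-bM_0)|w|^2+2M_0|w||\xi|-2\Gamma|\xi|^2,$$
where $c,M_0>0$ do not depend on $b$ or $\Gamma$. Fix $\Gamma>M_0^2/c$. The Hessian is then negative definite for all $b\leq c/(2M_0)$.

For each $b$ take any strictly concave $C^1$ pay-offs whose gradients are within $b$ of these. Voter $i$'s derivative at $(x,b\zeta)$ in a unit direction $(w,\xi)$ is $\ell_i(x,\zeta;w,\xi)+O(b)$, uniformly. By compactness, (i) holds for unit directions with a uniform positive margin. As $A\subset int(Z)$, it follows that $A\cap K_r=\emptyset$ for small $b$.

Suppose that $A$ fails to be a trap along a sequence $b\to0$. For each such $b$ there are $p=(x,b\zeta)\in A$ and $y\in Z\setminus A$, with $y$ strictly preferred to $p$ by a set $S$ of more than $n-T$ voters. Let $v=(w,\xi)$ be the unit vector from $p$ towards $y$. Let $s\geq0$ be maximal with $[p,p+sv]\subseteq A$; then $s<|y-p|$. By concavity, each member of $S$ has a positive derivative along $v$ at $p$, and the mean of this derivative over $[p,p+sv]$ is also positive.

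Pass to a subsequence along which $S$ is constant and $(x,\zeta,w,\xi)$ converges to $(\bar x,\bar\zeta,\bar w,\bar\xi)$. The limit direction is unblocked at $(\bar x,\bar\zeta)$, so $\bar\xi\neq0$ by (ii). Since $s|\xi|\leq2b$, we have $s\to0$, and we may assume that $s/b\to\sigma<\infty$. By (iv), for small $b$ the first component of the ray from $p$ stays in $B$ beyond the parameter $s$. So the ray leaves $A$ through the second factor:
$$|\zeta+(s/b)\xi|=1,\qquad(\zeta+(s/b)\xi)\cdot\xi\geq0.$$
In the limit the hypothesis of (iii) holds. But the integral in (iii) is the limit of the means above, and so is non-negative for every member of $S$. This is a contradiction. \qed

\bigskip
We next construct the planar pay-offs $\varphi_i$. Let $J$ be the anticlockwise rotation of $\re^2$ through $\pi/2$. For real $t$ put $\nu(t)=(\cos(2\pi t/n),\sin(2\pi t/n))$. Let
$$\rho(x)=\max_{t\in\mathbb Z}x\cdot\nu(t),\qquad\Pi=\{x:\rho(x)\leq1\}.$$
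The regular polygon $\Pi$ has edges $E_t$, with integer $t$ taken modulo $n$. The edge $E_t$ has outer normal $\nu(t)$ and direction $d_t=J\nu(t)$. The closed edges $E_t$ and $E_{t+1}$ meet at the vertex $p_t$.

Divide the voters $1,\dots,n$ into $T$ {\em classes} according to their residues modulo $T$. Let $i^+$ be the least integer greater than $i$ that is congruent modulo $n$ to a voter of $i$'s class, so that $1\leq i^+-i<2T$. Say that $i$ {\em owns} the edges $E_t$ with $i<t\leq i^+$. Every edge has exactly one owner in each class, and at each vertex the owner changes in exactly one class.

For $x\neq0$ let $\alpha_i(x)\in(-\pi,\pi]$ be the anticlockwise angle from $x$ to $\nu(i)$. Call voter $i$ {\em near} $x$ if $|\alpha_i(x)|<\pi/4$, {\em ahead} of $x$ if $\alpha_i(x)\in[\pi/3,2\pi/3]$, and {\em behind} $x$ if $-\alpha_i(x)\in[\pi/3,2\pi/3]$.

\head{Lemma 3} {\em Suppose that $n/T$ exceeds a suitable absolute constant. Then there are a compact convex neighbourhood $D$ of $\Pi$ and smooth functions $\varphi_i$, with negative definite Hessians on $D$, whose gradients $g_i$ satisfy the following for every $t$ and every $x\in E_t$.
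\begin{itemize}
\item[(a)] Every owner of $E_t$ is near $x$. Every other voter has $g_i(x)\cdot d_t>0$.
\item[(b)] For each $w\neq0$, every class contains a voter near $x$ with $g_i(x)\cdot w<0$.
\item[(c)] Voters ahead of $x$ have $g_i(x)\cdot x>0$, voters behind $x$ have $g_i(x)\cdot x<0$, and both have $g_i(x)\cdot Jx>0$.
\end{itemize}}

\pf Let $I_i=(i+\frac13,\,i^++\frac23)$. The intervals of any one class cover the real numbers modulo $n$. Consider the two supporting lines of $\Pi$ whose outer normals are the values of $\nu$ at the ends of $I_i$. They touch $\Pi$ only at $p_i$ and only at $p_{i^+}$, respectively. Let $o_i$ be their intersection. The lines have the same distance $1+O(n^{-2})$ from the origin, and their normals are within $O(T/n)$ of $\nu(i)$. Hence $o_i=\nu(i)+O(T/n)$.

The function $F_i(v)=\min_{x\in\Pi}(o_i-x)\cdot v$ is concave and positively homogeneous, and it vanishes at the two normals just used. It is positive at $\nu(t)$ for $t\in I_i$, because no point of $\Pi$ lies on both lines. It is negative at every remaining unit vector $v$. Indeed, one of the two normals is a positive combination of $v$ and some $\nu(t)$ with $t\in I_i$, so $F_i(v)\geq0$ would make $F_i$ positive at that normal.

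We first check (a)--(c) with $J(x-o_i)$ in place of $g_i(x)$.

For (a), owners have $\alpha_i(x)=O(T/n)$. Also $J(x-o_i)\cdot d_t=-F_i(\nu(t))$, which is positive unless $i$ owns $E_t$.

For (b), let $w=Jv$ with $|v|=1$. We need a near voter of the given class with $(o_i-x)\cdot v>0$. Let $\alpha\in[0,\pi]$ be the angle between $x$ and $v$. If $\alpha\leq\pi/8$, take a member of the class with $v\in\nu(I_i)$. If $\alpha>\pi/8$, turn $x/|x|$ through $\pi/8$ towards $v$, and take a member of the class with $\nu(i)$ within $O(T/n)$ of the resulting vector. Then
\begin{align*}
(o_i-x)\cdot v&=\cos(\alpha-\pi/8)-\cos\alpha+O(T/n)\\
&\geq2\sin^2(\pi/16)-O(T/n)>0.
\end{align*}
In both cases the voter is near $x$.

For (c), use $J(x-o_i)=(1-\cos\alpha_i(x))Jx+(\sin\alpha_i(x))x+O(T/n)$.

By compactness, (a)--(c) also hold for any continuous non-vanishing vector fields whose directions are uniformly close enough to those of $J(x-o_i)$. Choose a unit vector $v_i$ with $F_i(v_i)>0$, and choose $D$ so that $(o_i-x)\cdot v_i>0$ on $D$ for all $i$. Put
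$$f_i(x)=\frac{(o_i-x)\cdot Jv_i-\eta|x|^2}{(o_i-x)\cdot v_i}.$$
For $\eta=0$ the gradient is $J(x-o_i)/((o_i-x)\cdot v_i)^2$. So for small $\eta>0$ the gradient does not vanish on $D$ and satisfies (a)--(c). Multiply $f_i$ by its denominator and differentiate twice. This shows that the second derivative of $f_i$ in a direction $w$ orthogonal to $\nabla f_i$ is $-2\eta|w|^2/((o_i-x)\cdot v_i)$.

We finish with the usual exponential concavification, $\varphi_i=-\exp(-\gamma f_i)$. The gradient of $\varphi_i$ is a positive multiple of $\nabla f_i$. Its Hessian is a positive multiple of $\nabla^2f_i-\gamma\nabla f_i\nabla f_i^{\top}$, which by compactness is negative definite on $D$ for large $\gamma$. \qed

\head{The remainder of the proof of Proposition 2}

\medskip\noindent
We construct $H_i$ and $B$ satisfying the hypotheses of Lemma 2. Near voters will confine the directions of motion in the plane. Voters ahead and behind will bound $\zeta$ and force the motion to be anticlockwise. Three parameters $M$, $\beta$ and $\lambda$ are left free until Steps 4 and 5. The constants $\tau,\kappa,\delta_0,\Psi,\mu,c_0,c_1,c_2$ below do not depend on them.

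\step{Step 1: Directions in $\re^m$.} Let $e_0,\dots,e_m\in\re^m$ be unit vectors forming a regular simplex centred at the origin, so that $e_j\cdot e_l=-1/m$ for $j\neq l$. The simplex has inradius $1/m$. Hence for every $\zeta$ there is $j$ with $e_j\cdot\zeta\leq-|\zeta|/m$. Fix $\tau>0$ with $\sqrt{6\tau}<(1-3\tau)/m$.

There are a finite set $\mathcal A$ of unit vectors and $c_0>0$, depending only on $m$, such that
\begin{equation}\label{net}
\begin{array}{c}
\mbox{if }|\zeta^*|=1\mbox{ and }\zeta^*\cdot\xi\geq0,\mbox{ then some }a\in\mathcal A\mbox{ has}\\[2pt]
a\cdot\zeta^*>1-\tau\quad\mbox{and}\quad a\cdot\xi\geq c_0|\xi|.
\end{array}
\end{equation}
To see this, take $|\xi|=1$. For small $s>0$ the unit vector $a$ along $\zeta^*+s\xi$ has $a\cdot\zeta^*>1-\tau$ and $a\cdot\xi>0$. These conditions are open, and the set of pairs $(\zeta^*,\xi)$ is compact.

Let $a_1,\dots,a_n$ run through $\mathcal A$ periodically. Choose $C_k>k+1$ so large that $n\geq C_kr$ has two consequences. First, Lemma 3 applies. Second, for every $x\neq0$ and $a\in\mathcal A$ there are at least $T$ voters with $a_i=a$ ahead of $x$, and at least $T$ behind $x$. The core $K_r$ will be non-empty by Proposition 0.

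We work in the band $\Sigma=\{x:|\rho(x)-1|\leq\delta_0\}$. Let $\Sigma_t$ be the part of it lying on the rays from the origin through $E_t$; there $\rho(x)=x\cdot\nu(t)$. Take $\delta_0\leq1/4$ so small that $\Sigma\subset int(D)$, that Lemma 3(c) holds on $\Sigma$, and that for some $\kappa>0$
\begin{equation}\label{span}
\begin{array}{c}
\mbox{for all }x\in\Sigma\mbox{ and }w\in\re^2,\mbox{ every class has a voter}\\[2pt]
\mbox{near }x\mbox{ with }g_i(x)\cdot w\leq-\kappa|w|.
\end{array}
\end{equation}
We shrink $\delta_0$ further in Step 2.

\step{Step 2: Moves with only $r$ dissenters.} Give each of the labels $0,\dots,m$ to $r$ of the $T$ classes. Let $j(i)$ be the label of voter $i$'s class. A {\em system} is a list of vectors $V_0,\dots,V_m\in\re^2$ and $\psi_1,\dots,\psi_n\in\re^m$. It {\em fits $E_t$ at $x$} if, for all $i$ and $j$,
\begin{equation}\label{fit}
\begin{array}{ll}
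g_i(x)\cdot V_j+\psi_i\cdot e_j>0&\mbox{unless $i$ owns $E_t$ and $j(i)=j$;}\\[2pt]
g_i(x)\cdot V_j>0&\mbox{unless $i$ owns $E_t$.}
\end{array}
\end{equation}
The systems that fit $E_t$ at $x$ form a convex set.

At $x\in\Sigma_t$ define the {\em edge system} by
$$V_0=\dots=V_m=V=d_t-(\rho(x)-1)\nu(t),\qquad\psi_i=m\,(g_i(x)\cdot V-\beta)\,e_{j(i)}.$$
Then $g_i\cdot V+\psi_i\cdot e_j$ equals $\beta$ if $j\neq j(i)$, and equals $(m+1)g_i\cdot V-m\beta$ if $j=j(i)$. By Lemma 3(a), if $\delta_0$ and $\beta_0$ are small, this system fits $E_t$ throughout $\Sigma_t$ for every $\beta\in(0,\beta_0]$.

At the vertex $p_t$ let $j^*$ be the label of the class whose owner changes. Call the owners of $E_t$ with other labels {\em continuing}; they are exactly the owners of $E_{t+1}$ with those labels. For small $\varepsilon>0$ put
$$\psi_i^*=-\varepsilon^{-1}e_{j(i)}\ \mbox{ if $i$ is continuing},\qquad\psi_i^*=-\varepsilon e_{j^*}\ \mbox{ otherwise}.$$
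For $t'\in\{t,t+1\}$, the {\em vertex system} for $E_{t'}$ consists of these $\psi_i^*$, together with $V_{j^*}=d_{t'}$ and $V_j=\varepsilon^2d_{t'}$ for $j\neq j^*$. It fits $E_{t'}$ at $p_t$ when $\varepsilon$ is small. The second line of (\ref{fit}) follows from Lemma 3(a). For the first line there are three cases.
\begin{itemize}
\item If $i$ is continuing and $j\neq j(i)$, the expression is $1/(m\varepsilon)+O(1)$.
\item If $i$ is not continuing and $j\neq j^*$, it is $\varepsilon/m+O(\varepsilon^2)$.
\item If $i$ is not continuing and $j=j^*$, it is $g_i\cdot d_{t'}-\varepsilon$. This is positive unless $i$ owns $E_{t'}$, in which case $j(i)=j^*$.
\end{itemize}
Fix such an $\varepsilon$. The {\em zone} of $p_t$ is the closed set of points of $\Sigma$ whose polar angle is within $\lambda$ of that of $p_t$. If $\delta_0$ and $\lambda_0$ are small, then for all $\lambda\in(0,\lambda_0]$ the zones are disjoint, and both vertex systems fit their edges throughout the zone. Now fix $\delta_0$, $\beta_0$ and $\lambda_0$.

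Let $\omega$ be a smooth function of the polar angle, with values in $[0,1]$, which equals $1$ close to the angle of each vertex and $0$ outside the zones. At $x\in\Sigma_t$ take $1-\omega$ times the edge system plus $\omega$ times the vertex system for $E_t$ of the zone containing $x$. The resulting system $(V_j(x),\psi_i(x))$ fits $E_t$ at $x$, by convexity. Near the common boundary of $\Sigma_t$ and $\Sigma_{t+1}$ both definitions give $\psi_i=\psi_i^*$. So $\psi_i$ is a well-defined smooth function on $\Sigma$, and we extend it smoothly to $\re^2$. The vectors $V_j$ need not agree on that boundary.

By compactness there are $\Psi,\mu>0$, independent of $\beta\leq\beta_0$ and $\lambda\leq\lambda_0$, such that on $\Sigma_t$
\begin{equation}\label{bounds}
|\psi_i|\leq\Psi\ \mbox{ for all }i,\qquad g_i\cdot V_j\geq2\mu\ \mbox{ if $i$ does not own }E_t.
\end{equation}

\step{Step 3: The functions $H_i$, and condition (i).} Let $\chi_i:\re^2\to[0,1]$ be smooth and such that, on $\Sigma$, it equals $0$ where $i$ is near $x$ and $1$ where $|\alpha_i(x)|\geq\pi/3$. For $M\geq\mu$ let $P:\re\to\re$ be smooth and convex, with $P'=\mu$ on $(-\infty,1-3\tau]$ and $P'=M$ on $[1-2\tau,\infty)$. Put
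$$H_i(x,\zeta)=(1-\chi_i(x))\,\psi_i(x)\cdot\zeta-\chi_i(x)\,P(a_i\cdot\zeta).$$
This is concave in $\zeta$, and
\begin{equation}\label{ell}
\ell_i=(1-\chi_i)\,[\,g_i\cdot w+\psi_i\cdot\xi\,]+\chi_i\,[\,g_i\cdot w-P'(a_i\cdot\zeta)\,a_i\cdot\xi\,].
\end{equation}

Let $x\in\Sigma_t$ and $\zeta\in\Delta$. Choose $j$ with $e_j\cdot\zeta\leq-|\zeta|/m$, and consider the direction $(V_j(x),e_j)$. If $a_i\cdot\zeta>1-3\tau$, then $|\zeta|>1-3\tau$ and $|a_i-\zeta|<\sqrt{6\tau}$, so $a_i\cdot e_j<0$. Otherwise $P'(a_i\cdot\zeta)=\mu$. In either case $P'(a_i\cdot\zeta)\,a_i\cdot e_j\leq\mu$.

By (\ref{fit}) and (\ref{bounds}), both brackets in (\ref{ell}) are therefore positive for a voter who does not own $E_t$. An owner is near $x$ and has $\chi_i=0$, and for an owner the first bracket is positive unless $j(i)=j$. Exactly $r$ owners have label $j$. This proves (i) on $\Sigma\times\Delta$.

\step{Step 4: Conditions (ii) and (iii).} From now on let $(w,\xi)$ be unblocked at $(x,\zeta)\in\Sigma\times\Delta$. Since there are $T$ classes,
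\begin{equation}\label{class}
\mbox{some class has }\ell_i\geq0\mbox{ for all its members.}
\end{equation}
Applying (\ref{span}) and (\ref{bounds}) to this class gives $\kappa|w|\leq\Psi|\xi|$. As $|w|+|\xi|\geq1$, we obtain
$$|\xi|\geq c_1:=\kappa/(\kappa+\Psi).$$
This proves (ii).

Let $\sigma$ and $\zeta^*$ be as in (iii), and take $a$ from (\ref{net}). At least $T$ voters have $\chi_i(x)=1$ and $a_i=a$. Since $\sigma|\xi|\leq2$, on the last $\tau/2$ of the interval of integration the moving point is within $\tau$ of $\zeta^*$, and so $P'=M$ there. Elsewhere $P'>0$. For these voters the integral in (iii) is thus at most $|g_i(x)|-M\tau c_0c_1/2$. Fix $M$ so large that this is negative for all $i$ and all $x\in\Sigma$. This proves (iii).

\step{Step 5: The annulus $B$, and condition (iv).} Let $\theta$ be the polar angle. Its derivative at $x$ along $w$ is $d\theta(w)=w\cdot Jx/|x|^2$. We first show that for some constant $c_2>0$
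\begin{equation}\label{forward}
c_2\leq d\theta(w)\leq2.
\end{equation}
The upper bound holds because $|x|\geq3/4$. For the lower bound, (\ref{net}) with $\zeta^*=\xi/|\xi|$ gives $a\in\mathcal A$ with $a\cdot\xi\geq c_0c_1$. At least $T$ voters ahead of $x$ have $a_i=a$. One of them, say $i$, has $\ell_i\geq0$, and so $g_i\cdot w\geq\mu c_0c_1$ by (\ref{ell}). The same holds for some voter $i'$ behind $x$. By Lemma 3(c), $Jx/|x|$ is a positive combination of $g_i$ and $g_{i'}$. Its coefficients sum to at least $1/\max(|g_i|,|g_{i'}|)$, and (\ref{forward}) follows.

Suppose that $x$ is outside the zones, so that the edge system is in use. A near voter with label $j$ then has
$$\ell_i=g_i\cdot\big(w+m(e_j\cdot\xi)V\big)-m\beta\,e_j\cdot\xi.$$
Let $j$ be the label of the class in (\ref{class}). Applying (\ref{span}) to the vector in parentheses gives $|w+m(e_j\cdot\xi)V|\leq m\beta/\kappa$. Thus $w=sV+O(\beta)$ for a real number $s$, with an implied constant independent of $\lambda$. Since $0<d\theta(V)\leq2$, (\ref{forward}) gives $s\geq c_2/2-O(\beta)$. Where $\rho\neq1$, the derivative of $|\rho-1|$ along $V$ is $-|\rho-1|$. So we can fix $\beta$, independently of $\lambda$, so small that
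\begin{equation}\label{contract}
d|\rho-1|(w)\leq-c_2\delta_0/5
\end{equation}
whenever $x$ is outside the zones and $|\rho(x)-1|\geq\delta_0/2$.

Finally, fix $\lambda$ so small that there is a smooth $2\pi$-periodic function $\delta$, with values in $[\delta_0/2,\delta_0]$, such that
$$\delta'\geq2/c_2\ \mbox{ at the angles of the zones},\qquad\delta'\geq-c_2\delta_0/20\ \mbox{ everywhere}.$$
This is possible because $\delta$ has to rise by only $O(\lambda)$ across a zone, and can fall back slowly along the next edge. Put
$$\Lambda(x)=|\rho(x)-1|-\delta(\theta(x)),\qquad B=\{x\neq0:\Lambda(x)\leq0\}.$$
Then $B$ is a compact topological annulus contained in $\Sigma$.

Condition (iv) is immediate if $\Lambda(x)<0$. Let $\Lambda(x)=0$. If $x$ is outside the zones, then $\Lambda$ is smooth near $x$, and (\ref{forward}) and (\ref{contract}) give
$$d\Lambda(w)\leq-c_2\delta_0/5+c_2\delta_0/10<0.$$
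If $x$ is in a zone, then the smooth function $\delta\circ\theta$ has derivative at least $2$ along $w$, while $|\rho-1|$ has Lipschitz constant $1$ and $|w|\leq1$. In both cases $\Lambda$ decreases along every short segment that starts close to $x$ in a direction close to $w$. This proves (iv).

Lemma 2 now gives the Proposition. \qed

\head{Proof of Proposition 3}

\medskip\noindent
The voters will form three nearly opposed pairs of types. At the core point the pairs are exactly opposed, as in the symmetry condition of Plott (1967). The trap arises because the sums of the pay-offs of the three pairs have an upper contour set in common.

\step{Step 1:} Let $Z=\{p\in\re^k:|p|\leq3\}$. Write $p=(x,y,z)$, where now $x,y\in\re$ and $z\in\re^{k-2}$. Put
$$\begin{array}{ll}
h_1=-2x,&U_1=1-|p|^2,\\
h_2=x+9\varepsilon y,\qquad&U_2=(1-|p|^2)(1+12\varepsilon y),\\
h_3=x-9\varepsilon y,&U_3=(1-|p|^2)(1+\varepsilon(10x-32)y).
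\end{array}$$
Note that $h_1+h_2+h_3=0$. Fix $\varepsilon>0$ so small that on $Z$ each $U_j$ has a negative definite Hessian and the same sign as $1-|p|^2$. A voter of type $j^{\pm}$ has pay-off $\eta U_j\pm h_j$, where $\eta>0$ is small.

Suppose first that $(n+1)/2<q\leq2n/3$. Write $n=2L+3e$ with $e\in\{0,1\}$. The condition on $q$ becomes
$$L+2e<q\leq L+2e+\lfloor L/3\rfloor.$$
Choose integers $t_j\geq\lfloor L/3\rfloor\geq1$ with $t_1+t_2+t_3=L$. Take $t_j+e$ voters of type $j^+$ and $t_j$ voters of type $j^-$.

\step{Step 2:} A move with more than $L+2e$ supporters is supported either by both types $j^+$ and $j^-$ for some $j$, or by all of $1^+,2^+,3^+$. Adding the pay-offs of these types shows that some $U_j$ strictly increases. The unit ball equals $\{p\in Z:U_j(p)\geq0\}$ for each $j$. Hence it is a trap.

\step{Step 3:} Let $v_1=(0,1,0)$, $v_2=(-9\varepsilon,1,0)$ and $v_3=(9\varepsilon,1,0)$. Then $h_j(v_j)=0$, while the other two functions $h_l$ take non-zero values of opposite signs at $v_j$. We have $\nabla U_1\cdot v_1=-2y$, and at the point $(x,0,0)$
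\begin{equation}\label{roots}
\nabla U_2\cdot v_2=-6\varepsilon(x-2)(2x+1),\qquad\nabla U_3\cdot v_3=-2\varepsilon(x-2)^2(5x+4).
\end{equation}
At $p_0=(2,0,0)$ each $\nabla U_j$ has zero $z$-component and is orthogonal to $v_j$, so it is parallel to $\nabla h_j$. For small $\eta$ the gradient of type $j^\pm$ at $p_0$ is therefore a positive multiple of $\pm\nabla h_j$. In particular, $p_0$ is nobody's ideal point. By concavity, this type can strictly prefer $p$ to $p_0$ only if $\pm h_j(p-p_0)>0$. Neither alternative of Step 2 is then possible, so $p_0$ is in the core.

\step{Step 4:} We show that every $p\neq p_0$ is dominated. If $z\neq0$, all voters gain when $z$ is shrunk. So let $z=0$. Suppose that for some $j$ one of $\pm v_j$, say $v$, is a feasible direction at $p$ with $\nabla U_j\cdot v>0$. A short move along $v$ is supported by $j^+$ and $j^-$. If $\eta$ is small enough, uniformly in $p$, it is also supported by the plus type of one other pair and the minus type of the third. This gives $L+t_j+2e\geq q$ votes.

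If $y\neq0$, take $j=1$ and move towards $y=0$. If $y=0$ and $|x|<3$, take $j=2$ or $j=3$; this is possible because $x=2$ is the only common zero of the expressions in (\ref{roots}). If $p=(\pm3,0,0)$, take $v=\mp v_3$, which points into $Z$ and increases $U_3$.

The core is thus $\{p_0\}$. It misses the trap of Step 2, and so is not approachable.

\step{Step 5:} Now let $(n,q)=(4,3)$ and $k\geq3$. Take one voter of each of the types $1^\pm$ and $3^\pm$, and add $\varepsilon(1-|p|^2)(x-2)z_1$ to $U_3$, where $z_1$ is the first coordinate of $z$. Again take $\varepsilon$, and then $\eta$, small. Any three voters include a pair, so the unit ball is a trap. The gradients at $p_0$ are unchanged, so $p_0$ is in the core.

At a point off the $x$-axis move along $(0,-s,-z)$, where $s\in\{1,-1\}$ and $sy=|y|$. This direction points into $Z$, increases $U_1$, leaves $h_1$ fixed, and changes $h_3$ at the rate $\pm9\varepsilon$. So it wins three votes. On the $x$-axis, $\pm v_3$ wins three votes as before, unless $x=2$ or $x=-4/5$. At $x=-4/5$ use $v_3$ minus the unit vector of the $z_1$-axis. This direction increases $U_3$, leaves $h_3$ fixed and changes $h_1$. So the core is again $\{p_0\}$. \qed

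\head{Proof of the Theorem}

\medskip\noindent
Take $C_k$ from Proposition 2. The quota $(n+1)/2$ is reliable by Proposition $0'$. By Proposition 1, so is the quota $n$, and so is every quota $q>2n/3$ when $k=2$. Together with Proposition 3 this proves (a) and (d). A trap for $\succ_R$ is also a trap for $\succ_{R'}$ when $R'\leq R$. So (c) follows from Propositions 1 and 2 and Lemma 1.

For (b), Proposition 3 covers $(n+1)/2<q\leq2n/3$. It remains to treat $r=n-q$ with $1\leq r<n/3$. If $r\leq3$, then Proposition 2 applies directly, since $n\geq3C_k$ and $(k-1)r-1\geq r$.

Let $r>3$ and put $L=r-3$. Then $n-2L>n/3\geq3C_k$. Proposition 2 gives a smooth situation with $n-2L$ {\em original} voters, a point $p_0\in K_3$, and a trap $A$ for $\succ_{3k-4}$ disjoint from $K_3$. Choose non-zero linear functions $f_1,\dots,f_L$ on $\re^k$, any $k$ of which are linearly independent. Add $L$ pairs of voters with pay-offs
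$$\pm f_l(p)-\eta|p-p_0|^2,\qquad l=1,\dots,L.$$
We check three properties of this smooth $n$-voter situation for small $\eta>0$.

First, $p_0\in K_r$. Any move from $p_0$ has at least four original dissenters and at least one in each pair. That makes at least $r+1$ in all.

Second, $A$ is a trap for $\succ_r$. By compactness there is $c>0$ such that, for every unit vector $v$, we have $|f_l(v)|\leq c$ for at most $k-1$ indices $l$. For small $\eta$, every move therefore has a dissenter in all but at most $k-1$ of the pairs. A move with at most $r$ dissenters thus has at most $k+2\leq3k-4$ original dissenters, and cannot leave $A$.

Third, $A\cap K_r=\emptyset$. For $p\in A$, the policies that beat $p$ with at most three original dissenters form a non-empty relatively open subset of $Z$. Choose one such policy $p'$ with $f_l(p'-p)\neq0$ for all $l$. The same $p'$ has these properties on a compact neighbourhood of $p$, and finitely many such neighbourhoods cover $A$. For small $\eta$ each pair has exactly one dissenter on all these moves, which gives at most $3+L=r$ dissenters.

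By Lemma 1 the quota $q$ is not reliable. \qed

\section{Some concluding remarks}

The positive results cannot in general be strengthened to exact arrival. Let $Z$ be the triangle with vertices $0$, $a=(2,1)$ and $b=(2,-1)$. Let four voters rank policies by their distance from $a$, $-a$, $b$ and $-b$, and let $q=3$. The origin is undominated. Any other policy lies off one of the lines $\re a$ and $\re b$, and is dominated by its orthogonal projection on that line, which belongs to $Z$. So the core is $\{0\}$, and it is approachable by part (a) of the Theorem. But the voters at $a$ and $b$ weakly prefer every policy in $Z$ to the origin, which therefore dominates nothing.

The results also apply when nobody designs the agenda. Suppose that proposals are drawn independently from a distribution with full support on $Z$, and are adopted when they dominate the status quo. Suppose also that the core is approachable. Chains of dominations survive small perturbations and $Z$ is compact, so from any policy a given neighbourhood of the core is entered within a bounded time with probability bounded away from zero. That neighbourhood is then visited infinitely often, almost surely. From the traps of Propositions 2 and 3, by contrast, no sequence of proposals comes close to the core.

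One case is left open. For $k\geq3$ and $n<9C_k$ we have not classified all the quotas with $2n/3<q<n$. For each $k$ there are only finitely many such pairs $(n,q)$, and we have made no attempt to minimize $C_k$.

\section*{References}

\begin{description}

\item Bhattacharya, A., Ciardiello, F. (2022). On spatial majority voting with an even (vis-a-vis odd) number of voters: a note. arXiv:2208.06849.

\item Bhattacharya, A., Ciardiello, F. (2026). On accessibility of the core in multidimensional spatial majority voting situations. arXiv:2609.10029.

\item Browder, F. E. (1968). The fixed point theory of multi-valued mappings in topological vector spaces. Mathematische Annalen, 177: 283-301.

\item Cox, G. W. (1987). The uncovered set and the core. American Journal of Political Science, 31: 408-422.

\item Demuynck, T., Herings, P. J.-J., Saulle, R. D., Seel, C. (2019). The myopic stable set for social environments. Econometrica, 87: 111-138.

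\item Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. Econometrica, 47: 627-636.

\item K\'oczy, L. \'A., Lauwers, L. (2004). The coalition structure core is accessible. Games and Economic Behavior, 48: 86-93.

\item Kramer, G. H. (1977). A dynamical model of political equilibrium. Journal of Economic Theory, 16: 310-334.

\item McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory, 12: 472-482.

\item McKelvey, R. D. (1979). General conditions for global intransitivities in formal voting models. Econometrica, 47: 1085-1112.

\item Nakamura, K. (1979). The vetoers in a simple game with ordinal preferences. International Journal of Game Theory, 8: 55-61.

\item Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. American Economic Review, 57: 787-806.

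\item Schofield, N. (1984). Social equilibrium and cycles on compact sets. Journal of Economic Theory, 33: 59-71.

\item Sengupta, A., Sengupta, K. (1996). A property of the core. Games and Economic Behavior, 12: 266-273.

\item Strnad, J. (1985). The structure of continuous-valued neutral monotonic social functions. Social Choice and Welfare, 2: 181-195.

\end{description}

\end{document}
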